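# Consistency of Group Additive Structure Identification by a Gaussian Integral

Claude

*Autonomous unpublished manuscript*

## Abstract

A group additive model divides the predictors of a nonparametric regression into groups that do not interact. Pan and Zhu proposed to select the groups by a structure-penalized kernel method, and argued that the selection is consistent by means of covering numbers and uniform convergence. In this paper, we give a one-page proof that uses neither tool. A Gaussian integral turns the kernel ridge criterion into an average over additive functions that do not depend on the data, and Markov's inequality then excludes the wrong structures. The original statement omits some hypotheses, and two examples show that it is false without them. We prove it for the unrestricted estimator under two explicit conditions, neither of which can be dropped. In the bounded setting that the original proof presupposes, we prove it without these conditions. The response needs only a finite variance.

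## 1 Introduction

Nonparametric estimation of a regression function $f(X)=\mathbb E[Y\mid X]$ becomes difficult when there are many predictors. The difficulty is reduced if $f$ is a sum of functions of small disjoint groups of predictors. Since the groups are rarely known, they have to be learned from the data.

For this purpose, Pan and Zhu [9] fit a kernel ridge regression for each partition of the predictors and penalize large groups. Their main result, Theorem 4 of [9], states that if the ridge parameter satisfies $n\lambda_n\to0$ and the penalty weight $\mu>0$ is suitably chosen, then the finest correct partition is selected with probability tending to one. Their argument, the only one we know, combines a covering inequality for sums of operators, repeated applications of a uniform convergence theorem, and a decomposition of the fitted function into interaction terms.

Two issues arise in that argument. First, its bounds contain the covering numbers of entire reproducing kernel Hilbert spaces (RKHSs). These are infinite, so the bounds are informative only if the search is confined to bounded sets, such as the balls from which [9] derives its penalty. Second, a wrong partition must be excluded by a lower bound on its empirical risk, whereas inequality (32) in the supplement of [9] is an upper bound.

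To address the first issue, we treat both readings of the theorem. Theorem 1 concerns the entire RKHS. It assumes that $\lambda_n$ is not too small and that wrong partitions are separated from $f$, and for every kernel it admits sequences with $n\lambda_n\to0$. Theorem 2 concerns bounded sets and allows every sequence $\lambda_n\to0$. To address the second issue, we bound the minimum value of the ridge problem directly, without studying the fitted function. One Gaussian integral gives the required bound.

The ingredients come from earlier work. The integral is the marginal likelihood of Gaussian process regression, whose relation to the ridge criterion is used in [5] and [14]. The bound on the expected log-determinant is due to [12]. Replacing a covering argument by a Gaussian average is an idea from PAC-Bayesian analysis, see [2] and [8]. In a related study of Bayes factors, [7] assumes a positive lower limit for a quadratic form similar to the one bounded here. Our contribution is to apply these ideas to structure identification, and we reprove the facts that the consistency proof takes from them.

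Section 2 describes the method, and Section 3 states the results. Section 4 gives the counterexamples, and Section 5 closes with some remarks. Appendix A contains the whole consistency proof. Appendix B checks the conditions for common designs and kernels and verifies the examples.

## 2 Method

### 2.1 Group Additive Structures

Let $(x_i,y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $X\in[0,1]^p$ has law $P_X$, $p$ is fixed, and $\mathbb EY^2<\infty$. Put $f(X)=\mathbb E[Y\mid X]$ and $\epsilon_i=y_i-f(x_i)$.

A *group additive structure* is a partition $G$ of $\{1,\dots,p\}$. For a group $u$, let $L^2_u$ consist of the functions in $L^2(P_X)$ that depend only on the coordinates in $u$, and let $L^2_G=\sum_{u\in G}L^2_u$. We use the terminology of [9].

**Definition 1.** *A structure $G$ is **amiable** if $f\in L^2_G$. An amiable structure $G^*$ is **intrinsic** if it refines every amiable structure.*

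### 2.2 Structure-Penalized Kernel Method

Each group $u$ has a continuous kernel $K_u$ whose RKHS $\mathcal H_u$ is dense in $L_u^2$. The sum $\mathcal H_G=\sum_{u\in G}\mathcal H_u$ is the RKHS of $K_G=\sum_{u\in G}K_u$, with $\|h\|_G^2$ equal to the minimum of $\sum_u\|h_u\|^2_{\mathcal H_u}$ over decompositions $h=\sum_u h_u$ (see [1]). The estimator, given in (7) and (8) of [9], is

$$
\hat{\mathcal R}_G=\min_{h\in\mathcal H_G}\Big\{\frac1n\sum_{i=1}^n(y_i-h(x_i))^2+\lambda_n\|h\|_G^2\Big\},\tag{1}
$$

$$
\hat G\in\arg\min_G\big\{\hat{\mathcal R}_G+\mu\,\mathcal C(G)\big\},\qquad \mathcal C(G)=\sum_{u\in G}\alpha^{|u|}.\tag{2}
$$

Like the proof in [9], ours needs $\mathcal C$ to increase strictly when groups are merged. This means $\alpha^{a+b}>\alpha^a+\alpha^b$ for all $a,b\ge1$, that is, $\alpha>2$. We assume this throughout.

### 2.3 Conditions

The covariance operator of $\mathcal H_u$ has finite trace $\mathbb EK_u(X,X)$. Hence $\mathcal H_u$ has an orthonormal eigenbasis $(\phi_{u,j})_j$. This basis is also orthogonal in $L^2(P_X)$, the eigenvalues are $s_{u,j}=\mathbb E\phi_{u,j}(X)^2$, and

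$$
K_G(x,x')=\sum_{u\in G}\sum_j\phi_{u,j}(x)\phi_{u,j}(x').\tag{3}
$$

Define

$$
\Gamma_G(\lambda)=\sum_{u\in G}\sum_j\ln\Big(1+\frac{s_{u,j}}\lambda\Big),\qquad
c_G=-\ln\sup_{h\in\mathcal H_G}\mathbb E\,e^{-(f(X)-h(X))^2}.
$$

Note that $c_G\ge0$, with equality exactly when $f$ is a limit in probability of functions in $\mathcal H_G$. For the unrestricted estimator we use two conditions.

**(C1)** $0<\lambda_n\to0$, and $\Gamma_G(\lambda_n)=o(n)$ for every $G$.

**(C2)** The intrinsic structure $G^*$ exists, and $c_G>0$ for every non-amiable $G$.

## 3 Theory

### 3.1 Selection Consistency

We write $\mathbf y,\boldsymbol\epsilon,\mathbf f,\mathbf h\in\mathbb R^n$ for vectors of sample values and $|\cdot|$ for the Euclidean norm. With the Gram matrix $\mathbf K_G=(K_G(x_i,x_k))_{i,k\le n}$, set

$$
A_G=\Big(I+\frac{\mathbf K_G}{n\lambda_n}\Big)^{-1},\qquad D_G=-\ln\det A_G,\qquad B_G=\frac1n\mathbf f^\top A_G\mathbf f .
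$$

The quantity $B_G$ is the value that (1) would take without noise. We first show that the noise adds asymptotically the same amount to every structure.

**Proposition 1.** *(i) $\mathbb ED_G\le\Gamma_G(\lambda_n)$. (ii) If $\Gamma_G(\lambda_n)=o(n)$, then $\hat{\mathcal R}_G=|\boldsymbol\epsilon|^2/n+B_G+o_P(1)$.*

Next we bound $B_G$ from above for amiable structures and from below for the others.

**Proposition 2.** *(i) Suppose $\lambda_n\to0$ and $f$ lies in the $L^2$ closure of $\mathcal H_G$, as it does when $G$ is amiable. Then $B_G\to0$ in probability. (ii) For all $G$, $n$, $\lambda_n>0$ and $t>0$,*

$$
P\Big(B_G\le c_G-\frac{D_G}{2n}-t\Big)\le e^{-nt}.
$$

Consistency follows from these two propositions.

**Theorem 1.** *Assume (C1) and (C2). Let $\mu_0$ be the minimum of $c_G/\mathcal C(G^*)$ over non-amiable $G$, with $\mu_0=\infty$ if there are none. Then $P(\hat G=G^*)\to1$ for every fixed $\mu\in(0,\mu_0)$.*

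The bounds in [9] require bounded search sets and a regression function of finite RKHS norm. In that setting, consistency needs no lower bound on $\lambda_n$ and no separation assumption.

**Theorem 2.** *Suppose that the minimum in (1) is taken over a fixed nonempty, closed, bounded, convex set $\mathcal F_G\subset\mathcal H_G$, such as a ball. Suppose that $G^*$ exists and $f\in\mathcal F_{G^*}$. Then there is $\mu_0>0$ such that $P(\hat G=G^*)\to1$ for every $\mu\in(0,\mu_0)$ and every sequence $0\le\lambda_n\to0$. In particular, this holds whenever $n\lambda_n\to0$.*

### 3.2 Scope of the Conditions

The next two results are not used to prove the theorems. They show that the conditions hold for the usual designs and for the kernels considered in [9].

**Proposition 3.** *Suppose $P_X$ has the same null sets as a product probability measure $Q$. If $f$ is bounded, or if $dP_X/dQ$ is bounded above and away from zero, then (C2) holds.*

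This covers independent predictors with any $f$, and any positive design density with bounded $f$.

Let $\mathcal N_u(\eta)$ be the sup-norm covering number of the unit ball of $\mathcal H_u$ at radius $\eta$.

**Proposition 4.** *Let $0<\lambda_n\to0$.*

*(i) For any kernels, (C1) holds if $\liminf n\lambda_n>0$. It also holds for some sequences with $n\lambda_n\to0$.*

*(ii) Suppose $\ln\mathcal N_u(\eta)=O((\ln(1/\eta))^{|u|+1})$ as $\eta\to0$ for every $u$. Then (C1) holds if $\ln(1/\lambda_n)=o(n^{1/(p+2)})$, and hence for $\lambda_n=n^{-\gamma}$ with any $\gamma>0$.*

*(iii) For Laplace kernels $e^{-|x-x'|}$, (C1) holds if $n^{1+1/p}\lambda_n\to\infty$.*

The hypothesis of (ii) is inequality (4) of [9], on which the penalty $\mathcal C$ is based. Gaussian kernels satisfy it [15].

## 4 Examples

In this section, we show that $n\lambda_n\to0$ alone does not make the unrestricted estimator consistent. Both examples use Laplace kernels, a bounded response, and a polynomial $f\in\mathcal H_{G^*}$. The first satisfies (C2), and the second satisfies (C1).

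**Example 1.** Let $X$ be uniform on $[0,1]^3$ and $Y=X_1X_2+\epsilon$, where $\epsilon$ is an independent fair sign. Take $\alpha=3$ and $\lambda_n=n^{-\gamma}$ with $4/3<\gamma<3/2$. Then $P(\hat G=G^*)\to0$ for every choice of $\mu$, even one depending on $n$ and on the data. In particular, the exponent in Proposition 4(iii) is sharp for $p=3$.

**Example 2.** Choose distinct numbers $a_1,a_2,\dots$ alternately from $[0,1/4]$ and $[3/4,1]$. Put $z_{2k-1}=(a_k,a_k)$ and $z_{2k}=(a_{k+1},a_k)$. Let $P(X=z_j)$ be proportional to $j^{-2}$, let $Y=(X_1-X_2)^2$, and take $\lambda_n=n^{-5/4}$. Then $G^*=\{(1,2)\}$, but $P(\hat G=G^*)\to0$ for every fixed $\mu>0$.

## 5 Discussion

The proof of Theorem 1 measures the size of a model by one number, the log-determinant $D_G$. This number bounds both how much noise the model absorbs and how far a wrong structure can improve its fit by chance. The penalty enters only through its positivity and strict monotonicity, so any other penalty with these properties would serve. As in [9], the admissible range of $\mu$ depends on the unknown distribution. The results concern the exact minimizer of (2), and do not cover stepwise search or the choice of $\mu$ by validation.

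# Appendix

## A. Proof of Consistency

When $G$ is fixed, we write $\mathbf K,A,D,\lambda$ for $\mathbf K_G,A_G,D_G,\lambda_n$. The ridge fit to a vector $\mathbf v$ has coefficients $(\mathbf K+n\lambda I)^{-1}\mathbf v$, and substitution gives the usual formula

$$
\min_{h\in\mathcal H_G}\big\{|\mathbf v-\mathbf h|^2+n\lambda\|h\|_G^2\big\}=\mathbf v^\top A\mathbf v.\tag{4}
$$

List the functions in (3) as $\phi_1,\phi_2,\dots$, padding with zeros if there are finitely many. Let $\Phi$ be the $n\times m$ matrix $(\phi_j(x_i))$, and define $A_m,D_m$ by putting $\Phi\Phi^\top$ in place of $\mathbf K$. For each sample, $A_m\to A$ and $D_m\to D$ as $m\to\infty$.

**Proof of Proposition 1.** (i) By Hadamard's inequality,

$$
D_m=\ln\det\Big(I+\frac{\Phi^\top\Phi}{n\lambda}\Big)\le\sum_{j\le m}\ln\Big(1+\frac1{n\lambda}\sum_{i\le n}\phi_j(x_i)^2\Big).
$$

Jensen's inequality gives $\mathbb ED_m\le\Gamma_G(\lambda)$, and Fatou's lemma gives the claim.

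(ii) By (4),

$$
n\hat{\mathcal R}_G=|\boldsymbol\epsilon|^2+nB_G+2\mathbf f^\top A\boldsymbol\epsilon-\boldsymbol\epsilon^\top(I-A)\boldsymbol\epsilon .
$$

The variables $\sigma_i^2=\mathbb E[\epsilon_i^2\mid x_i]$ are i.i.d. and integrable, so $\max_i\sigma_i^2=o_P(n)$. Since $0\preceq A\preceq I$, the second moment of $\mathbf f^\top A\boldsymbol\epsilon$ given the design is at most $|\mathbf f|^2\max_i\sigma_i^2=o_P(n^2)$. Thus the third term is $o_P(n)$.

The nonnegative form $\boldsymbol\epsilon^\top(I-A)\boldsymbol\epsilon$ has mean $n\,\mathbb E[\sigma_1^2(1-A_{11})]$ by symmetry. Applying $1-a\le-\ln a$ to the eigenvalues of $A$ gives

$$
\mathbb E(1-A_{11})=\tfrac1n\mathbb E\operatorname{tr}(I-A)\le\tfrac1n\mathbb ED\to0 .
$$

As $0\le1-A_{11}\le1$, dominated convergence shows that the mean of the form is $o(n)$. $\square$

**Proof of Proposition 2.** (i) By (4), $\mathbb EB_G\le\mathbb E(f(X)-h(X))^2+\lambda_n\|h\|_G^2$ for each $h\in\mathcal H_G$. Let $n\to\infty$, and then let $h\to f$ in $L^2$.

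(ii) For $Z\sim N(0,\tau/2)$ with $\tau\ge0$, completing the square gives

$$
\mathbb E\,e^{-(v-Z)^2}=(1+\tau)^{-1/2}e^{-v^2/(1+\tau)}.
$$

Take independent standard normal variables $\xi_j$, independent of the data, and form the random function

$$
W=(2n\lambda)^{-1/2}\sum_{j\le m}\xi_j\phi_j\in\mathcal H_G .
$$

Given the design, its sample values are centered Gaussian with covariance $\Phi\Phi^\top/(2n\lambda)$. Applying the scalar formula in an eigenbasis of this matrix yields

$$
\exp\big(-\mathbf f^\top A_m\mathbf f-D_m/2\big)=\mathbb E_\xi\prod_{i=1}^n e^{-(f(x_i)-W(x_i))^2}.\tag{5}
$$

For fixed $\xi$, the $n$ factors are independent, and each has mean at most $e^{-c_G}$. Take the expectation of (5) over the data, use Fubini's theorem, and let $m\to\infty$. By bounded convergence,

$$
\mathbb E\exp(-nB_G-D/2)\le e^{-nc_G}.
$$

Markov's inequality completes the proof. $\square$

**Proof of Theorem 1.** By Proposition 1(i), $D_G=o_P(n)$. Proposition 2 therefore gives $B_G\ge c_G-o_P(1)$ for all $G$, and $B_{G^*}=o_P(1)$. By Proposition 1(ii),

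$$
\big\{\hat{\mathcal R}_G+\mu\mathcal C(G)\big\}-\big\{\hat{\mathcal R}_{G^*}+\mu\mathcal C(G^*)\big\}\ \ge\ c_G+\mu\big(\mathcal C(G)-\mathcal C(G^*)\big)-o_P(1).\tag{6}
$$

If $G\ne G^*$ is amiable, it arises by merging groups of $G^*$, so $\mathcal C(G)>\mathcal C(G^*)$. If $G$ is non-amiable, then $c_G>\mu\mathcal C(G^*)$. In both cases the constant on the right of (6) is positive. There are finitely many structures, so $G^*$ is the unique minimizer with probability tending to one. $\square$

**Proof of Theorem 2.** Here the standard linearization of a convex loss is enough. Let $\mathcal F_G$ have diameter $r$. By weak compactness, some $g\in\mathcal F_G$ minimizes the continuous convex function $h\mapsto\mathbb E(Y-h(X))^2$ on $\mathcal F_G$. Put

$$
e_i=y_i-g(x_i),\qquad S=\frac1n\sum_ie_iK_G(x_i,\cdot).
$$

Optimality of $g$ gives $\langle\mathbb ES,h-g\rangle_G\le0$ for all $h\in\mathcal F_G$. For these $h$,

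$$
\tfrac1n|\mathbf y-\mathbf h|^2\ge\tfrac1n|\mathbf e|^2-2\langle S,h-g\rangle_G\ge\tfrac1n|\mathbf e|^2-2r\|S-\mathbb ES\|_G .
$$

By independence, $\mathbb E\|S-\mathbb ES\|_G^2=O(1/n)$. Also $\hat{\mathcal R}_G\le|\mathbf e|^2/n+\lambda_n\|g\|_G^2$. Hence $\hat{\mathcal R}_G\to\mathbb E\epsilon_1^2+d_G$ in probability, where $d_G=\mathbb E(f(X)-g(X))^2$.

We have $d_{G^*}=0$. For non-amiable $G$ we have $d_G>0$, because $g\in L^2_G$. Thus (6) holds with $d_G$ in place of $c_G$, and the same comparison applies. $\square$

## B. Conditions and Examples

**Proof of Proposition 3.** We use the anchored decomposition (see [6]). For a measurable function $g$, define

$$
T_Gg(x,z)=g(z)+\sum_{u\in G}\{g(x_u,z_{-u})-g(z)\},
$$

where $(x_u,z_{-u})$ takes its coordinates in $u$ from $x$ and the others from $z$. Call $g$ *$G$-additive* if $g(x)=\sum_{u\in G}g_u(x_u)$ everywhere, with measurable components. In that case $T_Gg(x,z)=g(x)$.

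Suppose that $G$-additive functions converge to $f$ in probability. A subsequence converges $Q$-almost everywhere. Under $Q\otimes Q$, each of $x$, $z$ and $(x_u,z_{-u})$ has law $Q$, so

$$
f(x)=T_Gf(x,z)\qquad Q\otimes Q\text{-almost everywhere}.\tag{7}
$$

For almost every $z$, the functions $x\mapsto f(x_u,z_{-u})$ belong to $L^2(P_X)$. This is clear for bounded $f$, and follows from Fubini's theorem under the density bounds. Fixing such a $z$ for which (7) holds for almost every $x$ shows that $G$ is amiable. Therefore $c_G>0$ for every non-amiable $G$.

Now let $G$ and $G'$ be amiable, and let $g$ be a $G'$-additive version of $f$. By (7), $f=T_Gg(\cdot,z)$ almost everywhere for almost every $z$. The right side is additive over the common refinement of $G$ and $G'$, which is therefore amiable by the preceding paragraph. Since the one-group structure is amiable, the common refinement of all amiable structures exists and is intrinsic. $\square$

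**Proof of Proposition 4.** (i) The quantity $\lambda\ln(1+s/\lambda)$ is at most $s$ and tends to zero with $\lambda$. The eigenvalues are summable, so $\Gamma_G(\lambda)=o(1/\lambda)$. This gives the first claim. It also gives $\Gamma_G(1/(kn))=o(n)$ for each fixed $k$. Hence $\lambda_n=1/(k_nn)$ satisfies (C1) if $k_n\to\infty$ slowly enough.

(ii) We use the standard volume comparison. Let $m_u(s)$ count the eigenvalues $s_{u,j}>s$. In the span of the corresponding eigenfunctions, the $L^2$ ball of radius $\sqrt s$ lies in the unit ball of $\mathcal H_u$. Covering it at half its radius takes at least $2^{m_u(s)}$ balls, so $m_u(s)\le\log_2\mathcal N_u(\sqrt s/2)$. Moreover, $m_u(s)=0$ for large $s$, and

$$
\Gamma_G(\lambda)=\sum_{u\in G}\int_0^\infty\frac{m_u(s)}{s+\lambda}\,ds .
$$

Splitting the integral at $\lambda$ gives $\Gamma_G(\lambda)=O((\ln(1/\lambda))^{p+2})$, as required.

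(iii) We use two classical facts. The Laplace RKHS on $\mathbb R^q$ is the $L^2$ Sobolev space of order $(q+1)/2$, with an equivalent norm [13]. On the cube, the unit Sobolev ball of order $\nu>q/2$ has sup-norm log covering number $O(\eta^{-q/\nu})$ (see [3], [4]). Thus $m_u(s)=O(s^{-|u|/(|u|+1)})$, and the same integral gives

$$
\Gamma_G(\lambda)=O\big(\lambda^{-q/(q+1)}\big),\qquad q=\max_{u\in G}|u|\le p.\tag{8}
$$

The claim follows. $\square$

**Verification of Example 1.** Here $G^*=\{(1,2),(3)\}$. Let $G_0=\{(1),(2),(3)\}$ and $G_1=\{(1,2,3)\}$, so that $\mathcal C(G_0)=9$, $\mathcal C(G^*)=12$ and $\mathcal C(G_1)=27$.

By (8), $\Gamma_{G^*}(\lambda_n)=O(n^{2\gamma/3})=o(n)$. Propositions 1 and 2 then give $\hat{\mathcal R}_{G^*}=1+o_P(1)$. Taking $h=0$ gives $\hat{\mathcal R}_{G_0}\le10/9+o_P(1)$.

For $G_1$ we fit the data by narrow bumps, in the spirit of [10]. Choose $1/3<\beta<\gamma-1$ and put $w=n^{-\beta}$. Call $x_i$ *isolated* if no other design point is within distance $2w$ of it. The expected fraction of non-isolated points is $O(nw^3)=o(1)$. Let $\psi$ be smooth and supported in the unit ball, with $\psi(0)=1$, and set

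$$
h(x)=\sum_{x_i\text{ isolated}}y_i\,\psi\big((x-x_i)/w\big).
$$

This function fits the isolated observations exactly and vanishes at the other design points. Since $|y_i|\le2$, its empirical risk is $o_P(1)$. The bumps have disjoint supports, and each has squared second-order Sobolev norm $O(w^{-1})$ on $\mathbb R^3$. Hence $\lambda_n\|h\|_{G_1}^2=O(n^{1+\beta-\gamma})=o(1)$, and $\hat{\mathcal R}_{G_1}=o_P(1)$.

If $G^*$ minimizes (2) for some $\mu$, then

$$
\frac{\hat{\mathcal R}_{G^*}-\hat{\mathcal R}_{G_1}}{15}\le\mu\le\frac{\hat{\mathcal R}_{G_0}-\hat{\mathcal R}_{G^*}}{3}.
$$

The left side is $1/15+o_P(1)$, and the right side is at most $1/27+o_P(1)$. The probability that such a $\mu$ exists therefore tends to zero. $\square$

**Verification of Example 2.** The example exploits the known fact that a sum of marginal function spaces need not be closed (see [11]). Let $G_0=\{(1),(2)\}$. If $f(X)=g_1(X_1)+g_2(X_2)$ almost surely, then

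$$
g_1(a_{k+1})-g_1(a_k)=f(z_{2k})-f(z_{2k-1})\ge1/4 .
$$

Since $P(X_1=a_k)$ is of order $k^{-2}$, the function $g_1$ is not square integrable. So $G_0$ is non-amiable and $G^*=\{(1,2)\}$.

On the support of $X$, the set $\{z_1\}$ and each set $\{z_j,z_{j+1}\}$ is a level set of a single coordinate. By induction, the indicator of every $z_j$ belongs to $L^2_{G_0}$. Hence $\mathcal H_{G_0}$ is dense in $L^2(P_X)$. As there is no noise, Proposition 2(i) gives $\hat{\mathcal R}_{G_0}=B_{G_0}=o_P(1)$. Since $\hat{\mathcal R}_{G^*}\ge0$ and $\mathcal C(G_0)<\mathcal C(G^*)$, criterion (2) strictly prefers $G_0$ with probability tending to one. $\square$
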